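\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Variance of the loss for a L\'evy process with a periodic lower barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the amount $L^K_T$ lost up to time $T$ by a L\'evy process reflected at a
moving lower barrier and at a constant upper barrier $K$. For driftless Brownian
input with variance $\sigma^2$, started at $K$, and any deterministic c\`adl\`ag
lower barrier bounded away from $K$, we prove that
$\sigma^2T/3\le \Var L^K_T\le(1-2/\pi)\sigma^2T$.
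For a periodic barrier the variance rate equals $\sigma^2/3$ only if the barrier
is constant, and saw-like barriers give every value strictly between the two
bounds. For every centred L\'evy input with finite variance, the same constants
are the sharp asymptotic bounds on the variance rate, uniformly over periodic
barriers, as the distance between the barriers tends to infinity.
\end{abstract}

\section{Introduction}

We study a L\'evy process $X$ that is kept between a lower barrier $A_t$ and a
constant upper barrier $K$:
\begin{equation}\label{model}
V^K_t=V^K_0+X_t+L^A_t-L^K_t\in[A_t,K].
\end{equation}
Here $L^A$ and $L^K$ are the regulators of the Skorokhod problem (see \cite{BKR}
for existence and uniqueness). Throughout, $\mu=\E X_1$,
$\sigma^2=\Var X_1\in(0,\infty)$, $\nu$ is the jump measure of $X$, and $B$ is a
standard Brownian motion. As in Palmowski and \'Swi\k{a}tek \cite{PS}, a
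\emph{periodic barrier} is $A_t=\varphi(t+U)$, where $\varphi$ has period $s$ and
values in $[0,a]$ with $a<K$, and $U$ is uniform on $[0,s]$. We take $\varphi$
c\`adl\`ag and $(U,V_0^K)$ independent of $X$. The leading example is the saw
\begin{equation}\label{saw}
\varphi(t)=t\bmod a .
\end{equation}

The subject of \cite{PS} is the loss rate $l^K=\lim_{T\to\infty}\E L^K_T/T$. We ask
how far a description of the loss by $Tl^K$ can be improved, either by a finer
deterministic formula or by a better choice of barrier. The smallest mean square
error of such a description is $\Var L^K_T$, so we look for bounds on this
variance and on its rate
\begin{equation}\label{defv}
v^K=\lim_{T\to\infty}\frac1T\Var L^K_T .
\end{equation}
We prove that for $X=\sigma B$ and every periodic barrier
\begin{equation}\label{main}
\frac{\sigma^2}{3}\le v^K\le\Bigl(1-\frac2\pi\Bigr)\sigma^2 .
\end{equation}
Equality holds on the left only for constant barriers, and the saws (\ref{saw})
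approach both constants. Thus the loss rate can be any positive number, while
$v^K/\sigma^2$ always lies between $0.333$ and $0.364$. If the buffer starts full,
the bounds hold at every finite horizon and for deterministic barriers that need
not be periodic. For any L\'evy input with $\mu=0$ and finite variance,
(\ref{main}) holds up to an error that vanishes as $K-a\to\infty$, uniformly in
the shape and the period of the barrier, and both constants remain sharp. For
$\mu<0$ we obtain a lower bound of another kind:
$v^K\ge(2\,\E\sup_tX_t-o(1))\,l^K$ as $K-a\to\infty$.

The question comes from the buffer model of \cite{PS}, in which $A_t$ is work that
occupies space but cannot be served before a scheduled date. One might hope that a
deterministic schedule acts as a clock and makes the losses more regular. By
(\ref{main}), for critically loaded Brownian input no periodic schedule does so.

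Earlier work on the variance concerns constant barriers. Their loss rate was found
by Asmussen and Pihlsg{\aa}rd \cite{AP}, and central limit theorems for the loss
are given in \cite{AAGP}. The value $\sigma^2/3$ for driftless Brownian motion on
a fixed interval is due to Berger and Whitt \cite{BW} and Williams \cite{W}.
Without a lower barrier the loss from a full buffer is $\sigma\sup_{[0,T]}B$, whose
variance is $(1-2/\pi)\sigma^2T$. The same two constants govern the output of
critically loaded queues with a finite \cite{NW} and an infinite \cite{AH} waiting
room. What we add is that they are the extreme values over all lower barriers. The
comparison with constant barriers used in \cite{PS} to bound $l^K$ does not apply
here, because the variance is not monotone in the barrier.

Several of our tools are known. Lemma \ref{path} is a version of the explicit
Skorokhod map of \cite{KLRS,BKR} and of its link with truncated variation
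\cite{GL}. Lemma \ref{mom} rests on Kac's second moment formula. Lemma \ref{steep}
uses the star order \cite{SS} and Karlin's variation diminishing argument
\cite{Karlin}. The main proof applies Clark's martingale representation in both
directions of time, the backward process being a pathwise form of Siegmund's dual
\cite{Sieg}. The two representations are then linked by an inequality,
(\ref{balance}) below, in which the barrier does not appear.

Section \ref{sec:pr} collects the pathwise and moment identities. Section
\ref{sec:main} contains the bounds and the examples showing that they are sharp.

\section{Preliminaries}\label{sec:pr}

We write $L=L^K$ and work with the free space $Y=K-V^K$ and the gap $g=K-A$. Unless
a random phase is mentioned, $g$ is deterministic and $g\ge b$ for some $b>0$. It
is either finite and c\`adl\`ag, or \emph{discrete}, meaning that $g=\infty$ outside
a locally finite set of inspection times. Thus $0\le Y\le g$, the measure $dL$ is
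carried by $\{Y=0\}$, the measure $dL^A$ is carried by $\{Y=g\}$, and
\begin{equation}\label{incr}
L_t-L_r=X_t-X_r+Y_t-Y_r+L^A_t-L^A_r,\qquad r\le t .
\end{equation}
For c\`adl\`ag $g$, let $g_n$ be the discrete gap that equals $g$ on
$2^{-n}\mathbb Z$.

Let $M(r,t)$ be the supremum of $X$ over the closed interval with endpoints $r$ and
$t$. For $p<t<q$ define
\begin{align}
\Lambda(p,q)&=\sup\Bigl\{\sum_{i=0}^n\bigl(M(r_i,r_{i+1})-X_{r_i}\bigr)
-\sum_{i=1}^ng(r_i)\Bigr\},\label{Lam}\\
D_t(p,q)&=\inf_{p\le r\le q}\max\bigl\{M(r,t),\,X_r+g^\circ(r)\bigr\}-X_t .\label{Dep}
\end{align}
The supremum is over $n\ge0$ and $p=r_0<\dots<r_{n+1}=q$. The function $g^\circ$
equals $g$ on $(p,q)$ and $0$ at $p$ and $q$. We put $\Lambda(q,q)=0$, and write
$\Lambda_c$ for $\Lambda$ when $g\equiv c$.

The following facts are read off from the definitions. The functional $\Lambda$ is
nonnegative, convex in the path and nonincreasing in $g$. The functional $D_t$ lies
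in $[0,g(t)]$, and it does not decrease when $g$ or the window $[p,q]$ is enlarged.
By right continuity, both functionals for $g_n$ converge monotonically to those
for $g$.

\begin{lem}\label{path}
For every c\`adl\`ag path and $p<t<q$,
\begin{gather}
\Lambda(p,q)-Y_p\le L_q-L_p\le\Lambda(p,q),\label{var}\\
\Lambda(p,q)=\Lambda(p,t)+\Lambda(t,q)-D_t(p,q).\label{split}
\end{gather}
\end{lem}

\begin{proof}
By (\ref{incr}), $L_{r_{i+1}}-L_{r_i}\ge M(r_i,r_{i+1})-X_{r_i}-Y_{r_i}$. Summing
over $i$ gives the first inequality in (\ref{var}).

For the second, split $(p,q]$ into finitely many consecutive intervals
$J_0,I_1,J_1,\dots,I_n,J_n$ such that each $J_i$ (possibly empty) misses $\{Y=g\}$,
while each $I_i$ meets $\{Y=g\}$ and misses $\{Y=0\}$. This is possible because
either $Y/g$ is c\`adl\`ag or $\{Y=g\}$ is locally finite. Then
$L_q-L_p=\sum_idL(J_i)$. Put $r_0=p$. For $i\ge1$ choose $r_i\in I_i$ with
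$Y_{r_i}=g(r_i)$ and $dL^A(I_i\cap(r_i,q])\le\epsilon$. Whenever $dL(J_i)>0$, choose
$t_i\in J_i$ with $Y_{t_i}=0$ and $dL(J_i\cap(t_i,q])\le\epsilon$. By (\ref{incr}),
\[
X_{t_i}-X_{r_i}-Y_{r_i}\ge dL(J_i)-2\epsilon .
\]
Use $r_0$ and the points $r_i$ with $dL(J_i)>0$ in (\ref{Lam}), and let
$\epsilon\downarrow0$.

It suffices to prove (\ref{split}) for discrete $g$. Let $p=\tau_0<\dots<\tau_N=q$
include $t$ and all inspection times in $(p,q)$. Put $M_k=M(\tau_{k-1},\tau_k)$ and
$c_k=X_{\tau_k}+g^\circ(\tau_k)$. Start from $Y_p=0$ and let
$H_k=X_{\tau_k}+Y_{\tau_k}$. The loss on $(\tau_{k-1},\tau_k]$ is
$(M_k-H_{k-1})^+$, and $H_k=(H_{k-1}\vee M_k)\wedge c_k$ for $0<k<N$. Hence
\[
H_k=\min_{j\le k}\max\{c_j,M_{j+1},\dots,M_k\}.
\]
Let $\ell_k(h)$ be the loss on $(\tau_k,q]$ when $H_k$ is replaced by $h$. We claim
that $\ell_k(h)+h\wedge H_k^*$ does not depend on $h$, where
\[
H_k^*=\min_{j>k}\max\{M_{k+1},\dots,M_j,c_j\}.
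\]
This holds for $k=N-1$, since $H^*_{N-1}=M_N$. If it holds for $k$, then with
$z=c_k\wedge H_k^*$ we have, up to an additive constant,
\[
\ell_{k-1}(h)=(h\vee M_k)-h-(h\vee M_k)\wedge z=(h\vee M_k\vee z)-h-z .
\]
As $M_k\vee z=H^*_{k-1}$, the claim holds for $k-1$. For $t=\tau_k$, (\ref{var})
now gives
\[
\Lambda(p,t)+\Lambda(t,q)-\Lambda(p,q)=\ell_k(X_t)-\ell_k(H_k)
=H_k\wedge H_k^*-X_t=D_t(p,q).\qedhere
\]
\end{proof}

\begin{lem}\label{mom}
We have
\begin{equation}\label{mean}
\E\Lambda(p,q)\le\frac b2+\Bigl(\frac{\sigma^2}{2b}+\mu^+\Bigr)(q-p).
\end{equation}
If $Y_0=0$ and $m(t)=\E L_t$, then $\Delta L_t\le(\Delta X_t)^+$ and
\begin{equation}\label{kac}
\Var L_T=2\int_0^T\E D_t(0,T)\,m(dt)+\E\sum_{t\le T}(\Delta L_t)^2 .
\end{equation}
Moreover, $\E\Lambda(p,q)^2$ has a finite bound depending only on $b$, $q-p$, $\mu$
and $\sigma$.
\end{lem}

\begin{proof}
By (\ref{Lam}) it suffices to prove (\ref{mean}) for $g\equiv b$, $\mu=0$ and $p=0$.
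It\^o's formula for the square of $V=b-Y$ gives
$2bL_q\le b^2+2\int_0^qV_{t-}\,dX_t+[X]_q$, and we take expectations.

If $\Delta L_t>0$, then $Y_t=0$ and $\Delta L^A_t=0$, so
$\Delta L_t=\Delta X_t-Y_{t-}\le\Delta X_t$. In particular $m$ is continuous. By
(\ref{var}), $L_T-L_t=\Lambda(t,T)$ whenever $Y_t=0$. Therefore
\[
L_T^2=2\int_{(0,T]}\Lambda(t,T)\,dL_t+\sum_{t\le T}(\Delta L_t)^2 .
\]
By the strong Markov property, the optional projection of $\Lambda(t,T)$ is the
deterministic function $\E\Lambda(t,T)$. So the integral has the finite mean
$\int_0^T\E\Lambda(t,T)\,m(dt)$. Subtracting $m(T)^2=2\int_0^T(m(T)-m(t))\,m(dt)$
and using (\ref{split}) yields (\ref{kac}). The last claim follows from
$\Lambda\le\Lambda_b$ and from (\ref{mean}) and (\ref{kac}) with $g\equiv b$.
\end{proof}

\begin{lem}\label{rates}
For a periodic barrier the limits $l^K$ and $v^K$ exist, and they are unchanged if
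we take $U=0$ and $V_0^K=K$. If $g=K-\varphi$ and $\Sigma_n^2=\Var\Lambda(0,ns)$,
then
\begin{equation}\label{approx}
\Bigl|\sqrt{v^K}-\frac{\Sigma_n}{\sqrt{ns}}\Bigr|\le\frac{3\,g(s-)}{\sqrt{ns}},
\qquad n\ge1 .
\end{equation}
\end{lem}

\begin{proof}
Almost surely $X$ is continuous at $ns$, so letting $r\uparrow ns$ in (\ref{Dep})
gives $D_{ns}\le g(s-)$. By (\ref{split}), $\E\Lambda(0,ns)$ is subadditive in $n$
and
\begin{equation}\label{near}
\bigl|\Sigma_{n+k}-(\Sigma_n^2+\Sigma_k^2)^{1/2}\bigr|\le g(s-).
\end{equation}
Lemma \ref{mom} gives $\Sigma_n^2=O(n)$, hence
$\Sigma^2_{n+k}\le\Sigma_n^2+\Sigma_k^2+C\sqrt{n+k}$. By the lemma of de Bruijn and
Erd\H{o}s \cite{dBE}, if $0\le x_{n+k}\le x_n+x_k+f(n+k)$ with $f$ increasing and
$\sum f(n)/n^2<\infty$, then $x_n/n$ converges. So $\Sigma_n^2/n$ converges.
Applying (\ref{near}) along $n,2n,4n,\dots$ gives (\ref{approx}), because
$\sum_{j\ge1}2^{-j/2}<3$.

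For a general initial condition put $\theta=s-U$ and $n=\lfloor T/s\rfloor-1$. By
(\ref{var}) and Lemma \ref{mom}, $L_T-\Lambda(\theta,\theta+ns)$ is bounded in $L^2$
as $T\to\infty$. Given $U$, the variable $\Lambda(\theta,\theta+ns)$ has the law of
$\Lambda(0,ns)$ for phase zero. This proves the first claim.
\end{proof}

For the constant gap $c$, let $\delta(c)\le c$ be the monotone limit of
$\E D_t(0,T)$ as $t\to\infty$ and $T-t\to\infty$.

\begin{cor}\label{disp}
For every $\mu$ and every periodic barrier, $v^K\ge2\delta(K-a)\,l^K$. If $X$ has no
positive jumps, then also $v^K\le2\delta(K)\,l^K$. If $\mu<0$, then
$\delta(c)\uparrow\E\sup_{t\ge0}X_t$ as $c\to\infty$.
\end{cor}

\begin{proof}
In (\ref{kac}), compare $D_t$ with its versions for the gaps $K-a$ and $K$. For fixed
$R$, the $m$-measure of $[0,R]\cup[T-R,T]$ is bounded in $T$ by (\ref{mean}). This
gives both inequalities, the jump term being zero in the second case. As
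$c\to\infty$, $D_t(0,T)$ increases to $M(0,t)\wedge M(t,T)-X_t$. If $\mu<0$, then
$M(0,t)-X_t\to\infty$ in probability as $t\to\infty$. Exchanging the monotone limits
proves the last claim.
\end{proof}

Let $X=\sigma B$ and $g\equiv c$, and take an infinite window. The part of
(\ref{Dep}) with $r>t$ is less than $y\in(0,c)$ exactly when $X-X_t$ goes below $y-c$
before it reaches $y$. So this part is uniform on $[0,c]$, and the part with $r<t$ is
an independent copy. Hence $\delta(c)=c/3$, and Corollary \ref{disp} with
(\ref{mean}) gives
\begin{equation}\label{crude}
v^K\le\frac{\sigma^2K}{3(K-a)}\qquad\text{for }X=\sigma B .
\end{equation}

The last lemma concerns Brownian motion reflected at $0$ only. If its initial
distribution function is $F$, then its distribution function at time $t$ is
\[
P_tF(y)=\int_0^\infty p_t(y,z)F(z)\,dz,\qquad
p_t(y,z)=\sqrt{\frac2{\pi t}}\;e^{-(y^2+z^2)/2t}\sinh\frac{yz}t .
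\]
Let $G(z)=\Prob(|B_1|\le z)$, and define $\omega$ on $(0,1)$ by
$\omega(G(z))=zG'(z)$. Call $F$ \emph{steep} if, for all $c>0$ and $0<y_1<y_2$,
\[
F(y_1)>G(y_1/c)\quad\Longrightarrow\quad F(y_2)\ge G(y_2/c).
\]

\begin{lem}\label{steep}
Steepness is preserved by $P_t$, and by setting $F$ equal to $1$ on a half-line
$[y_0,\infty)$. If $F$ is steep and smooth with $0<F<1$ on $(0,\infty)$, then
$yF'(y)\ge\omega(F(y))$.
\end{lem}

\begin{proof}
The claim about the half-line is clear. If $c^2\le t$, then
$P_tF\le P_t1=G(\cdot/\sqrt t)\le G(\cdot/c)$ and there is nothing to prove. If
$c^2>t$, then $P_tF-G(\cdot/c)=P_t\psi$ with $\psi=F-G(\cdot/\sqrt{c^2-t})$. Suppose
that $P_t\psi(y_1)>0$. Then $z_0=\inf\{z>0:\psi(z)>0\}$ is finite, $\psi\le0$ to the
left of $z_0$, and $\psi\ge0$ to the right. The ratio $R(z)=p_t(y_2,z)/p_t(y_1,z)$
increases in $z$, because $x\coth x$ increases. Hence
$P_t\psi(y_2)\ge R(z_0+)P_t\psi(y_1)\ge0$.

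For the last claim write $F(y)=G(z(y))$. Steepness says that $z(y)/y$ is
nondecreasing. So $yz'\ge z$, and $yF'=yz'G'(z)\ge zG'(z)$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with Brownian input, for which the bounds hold at every horizon.

\begin{thm}\label{BM}
Let $X=\sigma B$ and $V_0^K=K$. For every $T>0$ and every deterministic c\`adl\`ag
barrier with $\sup_{t\le T}A_t<K$,
\[
\frac{\sigma^2T}3\le\Var L^K_T\le\Bigl(1-\frac2\pi\Bigr)\sigma^2T .
\]
\end{thm}

\begin{proof}
We may take $\sigma=1$. The losses for $g_n$ increase to $L_T\in L^2$, so we may
assume that $g$ is discrete. Let $\tau_1<\dots<\tau_{N-1}$ be the inspection times in
$(0,T)$, and put $\tau_0=0$, $\tau_N=T$.

{\bf Step 1: two representations of the variance.}
Let $t$ be different from all $\tau_k$. By the proof of Lemma \ref{path},
$D_t(0,T)=Y_t\wedge\widetilde Y_t$, where $Y_t$ is the part of (\ref{Dep}) with
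$r\le t$ and $\widetilde Y_t$ is the part with $r>t$. Hence $\widetilde Y_t$ is the
free space at time $T-t$ of the reversed system, which has input
$\widehat B_r=B_{T-r}-B_T$ and gap $g(T-r)$ and starts full. Put
\[
w(t,y)=\Prob(Y_t\le y),\qquad u(t,y)=\Prob(\widetilde Y_t\le y).
\]
The function $w$ starts from $1$ at time $0$, evolves by $P_t$ between inspections,
and is set to $1$ on $[g(\tau_k),\infty)$ at each inspection. The function $u$ does
the same backwards from time $T$. So between inspections both are smooth, lie in
$(0,1)$ for $y>0$, vanish at $y=0$, and satisfy
\begin{equation}\label{heat}
\partial_tw=\tfrac12w_{yy},\qquad\partial_tu=-\tfrac12u_{yy},\qquad
yu_y\ge\omega(u).
\end{equation}
The inequality comes from Lemma \ref{steep}, since the constant $1$ is steep. The
functions $1-u$, $1-w$ and their derivatives have Gaussian decay in $y$, locally
uniformly in $t\in(\tau_k,\tau_{k+1})$.

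By (\ref{split}) and the independence of increments,
\[
\E[L_T\,|\,\mathcal F_t]=L_t+\E\Lambda(t,T)-\int_0^{Y_t}(1-u(t,y))\,dy .
\]
Between inspections $dY=-dB+dL$, and
$\E\Lambda(t,T)=m(T)-m(t)+\int_0^\infty(1-u)(1-w)\,dy$ has locally finite variation.
The left side is a continuous martingale, so It\^o's formula gives
\[
L_T-\E L_T=\int_0^T(1-u(t,Y_t))\,dB_t .
\]
Write $\langle F\,dw\rangle=T^{-1}\int_0^T\!\int_0^\infty Fw_y\,dy\,dt$, and define
$\langle F\,du\rangle$ in the same way. We obtain
$\Var L_T=T\langle(1-u)^2dw\rangle$ and $\Var(L_T-B_T)=T\langle u^2dw\rangle$. By
(\ref{Lam}), the loss of the reversed system is $\widehat L_T=L_T-B_T$, so
$\widehat L_T-\widehat B_T=L_T$. Reversal exchanges $u$ and $w$. Therefore
\begin{equation}\label{two}
\frac1T\Var L_T=\langle(1-u)^2dw\rangle=\langle w^2du\rangle .
\end{equation}

{\bf Step 2: an inequality free of the barrier.}
Let $f\in C^1[0,1]\cap C^2(0,1)$ be convex with $f(1)=0$. We claim that
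\begin{equation}\label{balance}
\bigl\langle(1-w)\bigl(2f'(u)+\omega(u)f''(u)\bigr)\,du\bigr\rangle\le-f(0),
\end{equation}
with equality if $f$ is affine. Put $\bar w=1-w$, $h=f(u)$ and
$\mathcal I(t)=\int_0^\infty y\,\bar wh\,dy$. The two equations in (\ref{heat}) give
\[
2\,\partial_t(y\bar wh)=\partial_y\bigl[y(\bar w_yh-\bar wh_y)-\bar wh\bigr]
+\bar w\bigl(2f'(u)+yu_yf''(u)\bigr)u_y .
\]
The expression in square brackets tends to $-f(0)$ as $y\downarrow0$ and to $0$ as
$y\to\infty$. The term with $f''$ is nonnegative, so it may be integrated by monotone
convergence. For $\tau_k<t_1<t_2<\tau_{k+1}$ we get
\begin{equation}\label{strip}
2\mathcal I(t_2)-2\mathcal I(t_1)=f(0)(t_2-t_1)
+\int_{t_1}^{t_2}\!\!\int_0^\infty\bar w\bigl(2f'(u)+yu_yf''(u)\bigr)u_y\,dy\,dt .
\end{equation}
Since $\bar w(t,y)\le\Prob(2\sup_{[0,T]}|B|>y)$, one-sided limits of $\mathcal I$ may
be taken under the integral sign. For $y>g(\tau_k)$ we have $h(\tau_k-,y)=f(1)=0$ and
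$\bar w(\tau_k+,y)=0$. For $y<g(\tau_k)$ neither factor jumps at $\tau_k$. Hence
$\mathcal I(\tau_k-)=\mathcal I(\tau_k+)$. Also $\mathcal I(0+)=\mathcal I(T-)=0$. So
the left sides of (\ref{strip}), taken over the whole intervals
$(\tau_k,\tau_{k+1})$, add up to zero. Now $yu_y\ge\omega(u)$ proves the claim.

{\bf Step 3: the lower bound.}
Taking $f(x)=x-1$ in (\ref{balance}) and integrating by parts gives
$\langle u\,dw\rangle=\langle(1-w)\,du\rangle=1/2$. So (\ref{two}) becomes
\begin{equation}\label{sym}
\frac1T\Var L_T=\langle u^2dw\rangle=\langle w^2du\rangle .
\end{equation}
For fixed $t$ we have $\int w^2dw=1/3$ and $\int2uw\,dw=1-\int w^2du$. Hence
$\int(u-w)^2dw=\int u^2dw+\int w^2du-2/3$, and
\begin{equation}\label{excess}
\frac1T\Var L_T=\frac13+\frac12\langle(u-w)^2dw\rangle\ge\frac13 .
\end{equation}

{\bf Step 4: the upper bound.}
Define $\chi$ by $\chi(G(z))=2\int_0^1\lambda G(\lambda z)\,d\lambda$ and
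$\chi(1)=1$. It is continuous and increasing on $[0,1]$ and smooth inside.
Differentiating $z^2\chi(G(z))=2\int_0^zxG(x)\,dx$ shows that
$2\chi(x)+\omega(x)\chi'(x)=2x$. Apply (\ref{balance}) to $f(x)=-\int_x^1\chi$.
Together with (\ref{sym}) and an integration by parts, this gives
\[
\frac1T\Var L_T=\langle2u(1-w)\,du\rangle\le\int_0^1\chi(x)\,dx .
\]
The ratio of two independent standard normal variables is Cauchy, so
$\int_0^\infty G(\lambda z)\,dG(z)=\frac2\pi\arctan\lambda$. Thus
\[
\int_0^1\chi(x)\,dx=\frac4\pi\int_0^1\lambda\arctan\lambda\,d\lambda
=1-\frac2\pi .\qedhere
\]
\end{proof}

Formula (\ref{excess}) also identifies the barriers that attain the lower bound.

\begin{cor}\label{equal}
For $X=\sigma B$, every periodic barrier satisfies (\ref{main}). Moreover,
$v^K=\sigma^2/3$ if and only if $\varphi$ is constant.
\end{cor}

\begin{proof}
The bounds follow from Theorem \ref{BM} and Lemma \ref{rates}. A constant barrier can
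be shifted to $0$, and then (\ref{crude}) gives equality.

Conversely, let $\sigma=1$ and $v^K=1/3$. Extend $B$ and $g=K-\varphi$ to $\mathbb R$.
Let $Y_t^\infty$ and $\widetilde Y_t^\infty$ be the parts of (\ref{Dep}) with $r<t$
and $r>t$ for the infinite window, and let $\kappa(t)$ be the Kolmogorov distance
between their laws. Any continuous distribution functions satisfy
$\int(u-w)^2dw\ge\frac13\sup|u-w|^3$, by monotonicity of $u$. The Kolmogorov distance
is lower semicontinuous under weak convergence. So we may apply (\ref{excess}) to
$g_n$ and use Fatou's lemma, first as $n\to\infty$ and then as $T\to\infty$, to get
\[
v^K\ge\frac13+\frac1{6s}\int_0^s\kappa(t)^3\,dt .
\]
Hence $u(t,y)=\Prob(\widetilde Y^\infty_t<y)$ and $w(t,y)=\Prob(Y^\infty_t<y)$ agree
for almost every $t$.

Now $u(t,y)$ is the probability that $y-(B_r-B_t)$ exceeds $g(r)$ at some $r>t$
before it hits $0$. By the strong Markov property, $u$ solves the backward heat
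equation in the open set $\Omega=\{(t,y):0<y<g(t)\wedge g(t-)\}$. Similarly $w$
solves the forward equation there. So $u=w$ and $\partial_tu=u_{yy}=0$ on $\Omega$.
Since $u(t,y)\le y/(K-a)$, it follows that $u=w=cy$ on $\Omega$ for a constant $c$.

Let $t$ be a continuity point of $g$ with $cg(t)\ne1$. Both $Y_t^\infty$ and
$\widetilde Y_t^\infty$ are at most $g(t)$, so both have an atom at $g(t)$. On the
event $\widetilde Y_t^\infty=g(t)$ we have $B_r-B_t\ge g(t)-g(r)$ for all $r>t$ close
to $t$. By Blumenthal's law this event is null if $g(r_n)\le g(t)$ for some sequence
$r_n\downarrow t$. The same argument applies on the left of $t$, so $t$ is a strict
local minimum of $g$. There are only countably many of these. Thus $cg=1$ outside a
countable set, and everywhere by right continuity.
\end{proof}

The next theorem carries the bounds over to L\'evy input. Neither the period nor the
amplitude of the barrier is restricted, so there is no single diffusion scaling. We
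apply the invariance principle locally, at a scale set by the barrier.

\begin{thm}\label{Levy}
Let $X$ be a L\'evy process with $\mu=0$ and $0<\sigma^2<\infty$. Let $v^K_B$ be the
variance rate for the input $\sigma B$ and the same barriers. There is a function
$e$, depending only on the law of $X$, such that $e(b)\to0$ as $b\to\infty$ and
$|v^K-v^K_B|\le e(K-a)$ for every periodic barrier. In particular,
\[
\frac{\sigma^2}3-e(K-a)\le v^K\le\Bigl(1-\frac2\pi\Bigr)\sigma^2+e(K-a).
\]
\end{thm}

\begin{proof}
Take $\sigma=1$, $U=0$, $Y_0=0$ and $b=K-a$. We compare (\ref{kac}) for the two
inputs, marking them by a superscript $Z\in\{X,B\}$. Since
$\Delta L\le(\Delta X)^+$, (\ref{mean}) gives
\begin{equation}\label{jumps}
\limsup_{T\to\infty}\frac1T\E\sum_{t\le T}(\Delta L_t)^2
\le\frac1{2\sqrt b}+\int_{(\sqrt b,\infty)}z^2\,\nu(dz),
\end{equation}
which tends to $0$ as $b\to\infty$. It remains to compare the integrals.

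{\bf Step 1: the local scale.}
Fix $\eta\in(0,1/2]$ and $T>2b^2$. With $g^\circ$ defined for the window $[0,T]$, put
\[
\rho(t)=\inf_{0\le r\le T}\bigl\{g^\circ(r)+|r-t|^{1/2}\bigr\}.
\]
Then $\rho(t)^2\le t\wedge(T-t)$, and $\rho\ge b$ on $[b^2,T-b^2]$. Let $t_0=b^2$. As
long as $t_j\le T-b^2$, put $\rho_j=\rho(t_j)$, $t_{j+1}=t_j+\eta^2\rho_j^2$ and
$I_j=(t_j,t_{j+1}]$. These intervals lie in $[0,T]$, so $\sum_j\rho_j^2\le T/\eta^2$.
They cover $(b^2,T-b^2]$. By (\ref{mean}) and $D_t\le K$, the rest of $[0,T]$
contributes $O(1)$ to the integral in (\ref{kac}) as $T\to\infty$. Let
\[
\delta_j^Z=\E D^Z_{t_j}(0,T),\qquad
m_j^Z=m^Z(I_j)=\E\Lambda^Z(t_j,t_{j+1})-\E D^Z_{t_j}(0,t_{j+1}),
\]
where the last equality is (\ref{split}). By (\ref{Dep}), $|D_t-D_{t_j}|$ is at most
twice the oscillation of the input on $[t_j,t]$. Doob's inequality then gives
\begin{equation}\label{osc}
|\E D^Z_t(0,T)-\delta_j^Z|\le8\eta\rho_j,\qquad t\in I_j .
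\end{equation}

{\bf Step 2: comparison on one interval.}
We show that there are absolute constants $c,C>0$, and a function $\epsilon(b)\to0$
depending only on $\eta$ and the law of $X$, such that
\begin{equation}\label{local}
\delta_j^B\ge c\rho_j,\qquad\delta^Z_j,\,m^Z_j\le C\rho_j,\qquad
|\delta_j^X-\delta_j^B|+|m_j^X-m_j^B|\le\epsilon(b)\rho_j .
\end{equation}
Extend the inputs to $\mathbb R$, move the origin to $(t_j,Z_{t_j})$, and divide
space by $\rho_j$ and time by $\rho_j^2$. In the new units the window contains
$[-1,1]$ and $g^\circ(r)\ge1-|r|^{1/2}$. If $B\ge-1/4$ on $[-1/4,1/4]$ and
$B_{\pm1/4}\ge1/4$, then (\ref{Dep}) at time $0$ is at least $1/4$. This proves the
first inequality.

Let $\Phi(x)$ be the rescaled version of $D_{t_j}(0,T)$ or of $D_{t_j}(0,t_{j+1})$,
as a function of the rescaled path $x$. Let $\Psi(x)$ be the rescaled version of
$\Lambda(t_j,t_{j+1})$. In either case the infimum defining $\Phi$ includes a point
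$r$ with $|r|\le4$ and $g^\circ(r)\le2$. The gap is at least $1/2$ on $(0,\eta^2)$.
Hence
\[
0\le\Phi(x)\le2+\sup_{[-4,4]}x,\qquad0\le\Psi(x)\le\Lambda_{1/2}(0,1),
\]
the last functional being evaluated at $x$. The rescaled inputs are centred L\'evy
processes with unit variance. So Doob's inequality and Lemma \ref{mom} bound $\Phi$
and $\Psi$ in $L^2$ by an absolute constant. This proves the second claim in
(\ref{local}).

For the third claim, take any sequence of barriers, horizons and indices along which
$\rho_j\to\infty$. By the invariance principle and Skorokhod's representation, we may
assume that the rescaled copies $x_n$ of $X$ converge to $B$ locally uniformly, almost
surely. Choose a random $R\ge4$ such that both $\sup_{[0,R]}B$ and $\sup_{[-R,0]}B$
exceed $4+\sup_{[-4,4]}B$. Write $\|\cdot\|$ for the uniform norm on $[-R,R]$. If
$\|x_n-B\|\le1$, then points with $|r|>R$ do not affect the infimum for either path,
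so
\[
|\Phi(x_n)-\Phi(B)|\le\|x_n-B\|.
\]
On the ball $\|x-B\|\le1/8$, (\ref{Lam}) gives $0\le\Psi(x)\le W$, where
$W=\frac14+\Lambda^B_{1/4}(0,1)$. Since $\Psi$ is convex, on this ball
\[
|\Psi(x)-\Psi(B)|\le8W\|x-B\|.
\]
Neither $R$ nor $W$ depends on the barrier. So both differences tend to $0$ almost
surely along the sequence, and in $L^1$ by the $L^2$ bounds. This completes the proof
of (\ref{local}).

{\bf Step 3: summation.}
Put $J^Z=\sum_j\int_{I_j}\E D_t^Z(0,T)\,m^Z(dt)$ and $S^Z=\sum_j\delta_j^Zm_j^Z$. Let
$\eta\le c/32$, and let $b$ be so large that $\epsilon(b)\le c/2$. Then
$\delta_j^Z\ge c\rho_j/2$, and (\ref{osc}) and (\ref{local}) give
\[
|J^Z-S^Z|\le\frac{16\eta}c\,S^Z\le\frac12S^Z,\qquad
|S^X-S^B|\le\frac{C\epsilon(b)}{\eta^2}\,T .
\]
By Theorem \ref{BM}, $S^B\le2J^B\le\Var L_T^B\le T$. Therefore
\[
\frac1T|J^X-J^B|\le\frac{32\eta}c+\frac{2C\epsilon(b)}{\eta^2}.
\]
Combine this with (\ref{kac}) and (\ref{jumps}). Letting $T\to\infty$, then
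$b\to\infty$, and finally $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{ex}[The saws approach both constants]\label{sharp}
Let $\mu=0$ and let $\varphi$ be the saw (\ref{saw}). We show that
\[
v^K\to
\begin{cases}
\sigma^2/3&\text{if }K\to\infty\text{ and }a/K\to0,\\
(1-2/\pi)\sigma^2&\text{if }K-a\to\infty\text{ and }(K-a)/\sqrt a\to0 .
\end{cases}
\]
By Theorem \ref{Levy} it suffices to treat Brownian input. Rescaling time and space
by the same factor, we may take $\sigma=1$. The first limit follows from (\ref{main})
and (\ref{crude}).

For the second, put $b=K-a$ and $h=\sqrt{ab}$. The gap is at least $h$ on $[0,a-h]$
and at least $b$ everywhere, so
\[
\sup_{[0,a]}B\le\Lambda(0,a)\le\Lambda_h(0,a)+\Lambda_b(a-h,a).
\]
By Lemma \ref{mom}, the last term has mean at most $b/2+h/(2b)=o(\sqrt a)$ and
variance at most $b^2+h=o(a)$. The variable
$a^{-1/2}(\Lambda_h(0,a)-\sup_{[0,a]}B)$ has the law of
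$\Lambda_{\sqrt b}(0,1)-\sup_{[0,1]}B$. The latter decreases in $b$ and vanishes once
$\sqrt b$ exceeds the oscillation of $B$ on $[0,1]$, so it tends to $0$ in $L^2$.
Hence $\Sigma_1^2/a\to\Var|B_1|=1-2/\pi$. Now apply (\ref{approx}) with $n=1$ and
$g(s-)=b$.

So neither constant in Theorems \ref{BM} and \ref{Levy} can be improved. For fixed
$a$, the variable $\Lambda(0,na)$ is convex and monotone in $K>a$, hence continuous
in $L^2$. By (\ref{approx}), $v^K$ is continuous in $K$. Thus for Brownian input
every value in $(\sigma^2/3,(1-2/\pi)\sigma^2)$ is the variance rate of a saw.
\end{ex}

\begin{rem}
We have not used the formula for $l^K$ in the first theorem of Section 3 of \cite{PS}
(arXiv version), and the saws show that it cannot hold as stated. For $\mu=0$ it
implies $l^K\le\sigma^2/(2K-a)$. But (\ref{split}) and $D_{na}\le K-a$ give
$al^K\ge\E\sup_{[0,a]}X-(K-a)$. In the second regime of Example \ref{sharp} this makes
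$l^K$ at least of order $a^{-1/2}$. The derivation in \cite{PS} uses the identity
$\E\int_0^1A_t\,dL_t^A=\E A_0\,\E L_1^A$, which disregards the dependence of $L^A$ on
the phase.
\end{rem}

\begin{ex}[The assumptions are needed]
For $X_t=B_t-t$ we have $\E\sup_tX_t=1/2$, so Corollary \ref{disp} gives $v^K\le l^K$.
This tends to $0$ as $K-a\to\infty$, by comparison with constant barriers \cite{AP}.
Thus the lower bound in (\ref{main}) needs $\mu=0$. Next let $X_t=t-N_t$, where $N$ is
a Poisson process of rate $1$. Then $\mu=0$, $\sigma^2=1$ and $l^K\le1$, so Corollary
\ref{disp} gives $v^K\le2K$. This is less than $1/3$ for $K<1/6$, so the error term in
Theorem \ref{Levy} cannot be removed.
\end{ex}

\end{document}
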